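# Weak Error Analysis of Stochastic Gradient Langevin Dynamics under Lipschitz Conditions: Order One without Smoothness or Ellipticity

Claude

*Autonomous unpublished manuscript*

## Abstract

The use of stochastic gradient Langevin dynamics (SGLD) for posterior averaging rests on its weak error being of first order in the stepsize. Lipschitz coefficients suffice to define the underlying Itô process, but existing first-order bounds for state-dependent noise require further derivatives. We determine the weak order under Lipschitz conditions alone. First, we prove that the Euler scheme of every autonomous scalar equation with Lipschitz coefficients has order one for Lipschitz test functions. There is no logarithmic loss, and the diffusion coefficient may vanish on an arbitrary closed set. The result holds in every dimension if the singular values of the diffusion matrix are comparable to each other. It holds for SGLD if the gradient noise is dominated by the diffusion coefficient. Second, we show that without either of these two conditions the order drops to exactly one half, even for a linear test function.

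## 1. Introduction

Bayesian prediction requires expectations under a posterior distribution. The SGLD algorithm (Welling & Teh, 2011) approximates them by an Euler scheme whose drift is computed from mini-batches. Its preconditioned versions (Patterson & Teh, 2013; Ma et al., 2015) have a state-dependent diffusion coefficient.

Sato and Nakagawa (2014) stated that the weak error of SGLD with stepsize $\epsilon$ is $\mathcal O(\epsilon)$ for any scalar Itô process with Lipschitz coefficients and any continuously differentiable test function of polynomial growth. They assumed no lower bound on the diffusion coefficient, and they expected the analysis to extend to higher dimensions. However, their proof differentiates the coefficients twice and the solution of the Kolmogorov equation four times. These derivatives need not exist under their assumptions. Even with exact gradients, this leaves a basic question: *is the weak order of the Euler scheme better than its strong order $1/2$ when the coefficients are only Lipschitz?*

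Earlier work does not answer it. Order one is classical for smooth coefficients (Talay & Tubaro, 1990; Bally & Talay, 1996). For uniformly elliptic equations with $C_b^3$ coefficients, the estimates of Gobet and Labart (2008) give order one in the Wasserstein distance $\mathcal W_1$. Alfonsi et al. (2014; 2015) obtained $\epsilon\sqrt{\log(1/\epsilon)}$ in every $\mathcal W_r$, assuming uniform ellipticity and at least two derivatives. For uniformly elliptic $\gamma$-Hölder coefficients, the published order is essentially $\gamma/2$ (Mikulevičius & Platen, 1991; Konakov & Menozzi, 2017), which gives only $1/2$ in the Lipschitz case. Holland (2024) improved the order for Hölder drifts, with a smoother elliptic diffusion matrix. First-order results for SGLD assume additive noise or a smooth solution of a Poisson equation (Chen et al., 2015; Vollmer et al., 2016; Li & Wang, 2022; Paulin & Whalley, 2026b). We know of no published order above $1/2$ for general Lipschitz coefficients, even in dimension one.

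**Contributions:** We answer the question in two parts.

(1) We prove order one in $\mathcal W_1$ for all autonomous scalar Lipschitz equations. This is a case of a theorem for SGLD in any dimension, in which the diffusion matrix may vanish provided that it does so in all directions at comparable rates.

(2) We show that the order is exactly $1/2$ for general Lipschitz equations in every dimension $d\ge2$. It is also exactly $1/2$ in dimension one if gradient noise persists where the injected noise vanishes. In particular, the statement of Sato and Nakagawa needs a condition on the gradient noise.

## 2. Stochastic Gradient Langevin Dynamics (SGLD)

Let $L$ be the log posterior on $\mathbb R^d$, let $\nabla\tilde L$ be an unbiased mini-batch estimate of its gradient, and let $\Gamma(\theta)\succeq0$ be a preconditioner. Put $t_k=k\epsilon$ and $\Delta W_k=W(t_{k+1})-W(t_k)$, where $W$ is a Wiener process. The SGLD update is

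$$\tilde\theta_{k+1}=\tilde\theta_k+\epsilon\big(a(\tilde\theta_k)+\xi(\tilde\theta_k,\mathcal S_k)\big)+b(\tilde\theta_k)\Delta W_k,\tag{1}$$

where

$$a=\Gamma\nabla L+\operatorname{div}\Gamma,\qquad b=\sqrt{2\Gamma},\qquad \xi=\Gamma(\nabla\tilde L-\nabla L).$$

The mini-batches $\mathcal S_k$ are i.i.d. and independent of $W$. The corresponding Itô process is

$$d\theta(t)=a(\theta(t))\,dt+b(\theta(t))\,dW(t).\tag{2}$$

We study (1) and (2) for general $a:\mathbb R^d\to\mathbb R^d$, $b:\mathbb R^d\to\mathbb R^{d\times m}$ and $\xi$, with $\tilde\theta_0=\theta(0)=x$. When $\xi=0$, (1) is the Euler scheme, which we denote by $\bar\theta_k$.

We write $\langle x\rangle=(1+|x|^2)^{1/2}$. Matrices carry the Frobenius norm. The notation $\|\cdot\|_r$ refers to moments of random variables, and $\|\cdot\|_{L^r}$ to Lebesgue measure in time and space.

## 3. Review of Itô Process and Parabolic Equation

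### 3.1. Lipschitz Estimates

The generator and semigroup of (2) are

$$\mathcal L=a\cdot\nabla+\tfrac12bb^\top:\nabla^2,\qquad P_th(x)=\mathbb E[h(\theta(t))].$$

We use the following standard consequences of Lipschitz continuity on a bounded time interval (Kloeden & Platen, 1992). The supremum of the process, or of any scheme considered below, has $r$-th moment at most $C_r\langle x\rangle^r$. Changing the coefficients by $\mathcal O(\epsilon\langle\cdot\rangle)$ changes the solution by $\mathcal O(\epsilon\langle x\rangle)$ in $\|\cdot\|_2$. Finally,

$$|\nabla h|\le\langle\cdot\rangle^q\quad\Longrightarrow\quad|\nabla P_th|\le C\langle\cdot\rangle^q.\tag{3}$$

### 3.2. Basic Theorems

Throughout, $p=2d+2$, $B_r$ is the closed ball of radius $r$ about the origin, and $Q=[0,2]\times B_2$. The constants in the next two theorems depend only on $d$ and $\lambda>0$.

**Theorem 1** (Krylov, 1980, Chapter 2)**.** *Let $dZ=\alpha_s\,ds+\sigma_s\,dW$ have progressively measurable coefficients. Let $\nu\le1$ be a stopping time before which $|\alpha_s|,|\sigma_s|\le1/\lambda$ and $\sigma_s\sigma_s^\top\succeq\lambda I$. Then, for Borel $\psi\ge0$,*

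$$\mathbb E\int_0^\nu\psi(s,Z_s)\,ds\le C\|\psi\|_{L^{d+1}}.$$

*If $Z$ stays in $B_1$ until $\nu$, the Itô formula holds up to $\nu$ for functions in the parabolic Sobolev space $W_p^{1,2}([0,1]\times B_2)$.*

**Theorem 2** (Ladyženskaja et al., 1968)**.** *Let $\mathcal A=\alpha\cdot\nabla+\frac12A:\nabla^2$ on $Q$. Suppose that $A\succeq\lambda I$, and that $|\alpha|$, $|A|$ and the space-time Lipschitz constant of $A$ are at most $1/\lambda$.*

*(i) For bounded $\varphi$, the equation $(\partial_s+\mathcal A)v=-\varphi$ on $[0,1]\times B_2$, with $v=0$ on $\{s=1\}\cup\{|y|=2\}$, has a solution in $W_p^{1,2}$, and*

$$\|\nabla v\|_{L^p}+\|\nabla^2v\|_{L^p}\le C\|\varphi\|_{L^p}.$$

*If $\varphi=\operatorname{div}V+V_0$, then also $\sup|v|\le C(\sup|V|+\|V_0\|_{L^p})$.*

*(ii) Suppose that $w\in W_p^{1,2}(Q;\mathbb R^d)$ satisfies $|w|\le H$ and $|(\partial_s+\mathcal A)w|\le(H+|\nabla w|)/\lambda$. Then*

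$$\sup|\nabla w|+\|\nabla^2w\|_{L^p}\le CH\quad\text{on }[0,1]\times B_{3/2}.$$

Part (i) consists of Theorems IV.9.1 and III.7.1 of that book. The latter applies because $\mathcal A$ can be written in divergence form with bounded drift. Part (ii) is the interior estimate of Section IV.10 applied to each component, with the first-order terms absorbed by interpolation, followed by the embedding in Lemma II.3.3.

## 4. Analysis of SGLD Algorithm by using Stopped Itô Process

### 4.1. Problem Setting

**Assumption 1** (Lipschitz condition)**.** *The functions $a$ and $b$ are $K$-Lipschitz, and $|a(0)|,|b(0)|\le K$.*

**Assumption 2** (Comparable directions)**.** *There is $\kappa>0$ such that $b(y)b(y)^\top\succeq\kappa|b(y)|^2I$ for all $y$.*

**Assumption 3** (Gradient noise)**.** *For all $y$ and all $r\ge2$,*

$$\mathbb E[\xi(y,\mathcal S)]=0,\qquad\|\xi(y,\mathcal S)\|_r\le K_r\min\{1,|b(y)|\}\langle y\rangle.$$

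Assumption 2 always holds when $d=1$. In higher dimensions it covers every scalar function times a bounded uniformly elliptic matrix. It imposes no lower bound on $|b|$, and the drift may carry the process through the zeros of $b$.

Assumption 3 holds for the algorithm of Section 2 if the data set is finite, $\Gamma$ is bounded and the individual gradients grow at most linearly. Indeed, the gradient noise is then multiplied by $\Gamma=bb^\top/2$.

### 4.2. Weak Convergence of SGLD

**Theorem 3** (Weak error)**.** *Suppose that Assumptions 1–3 hold, and let $T>0$ and $q\ge0$. There is a constant $C$, depending only on $d,m,T,q$ and the constants in the assumptions, such that*

$$\big|\mathbb E[h(\tilde\theta_k)]-\mathbb E[h(\theta(t_k))]\big|\le C\langle x\rangle^{q+2}\,\epsilon\tag{4}$$

*for all $\epsilon\in(0,1]$, all $t_k\le T$ and all locally Lipschitz $h$ with $|\nabla h|\le\langle\cdot\rangle^q$ almost everywhere.*

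The proof is in Appendix A. Taking $d=1$, $\xi=0$ and $q=0$ answers the question of the introduction.

**Corollary 1** (Scalar equations)**.** *For every scalar equation (2) satisfying Assumption 1,*

$$\max_{t_k\le T}\mathcal W_1\big(\bar\theta_k,\theta(t_k)\big)\le C\langle x\rangle^2\epsilon.$$

Order one is optimal already for $a(y)=-y$, $b=\sqrt2$ and $x=1$. If the process forgets its initial condition, the bound is uniform in time.

**Corollary 2** (Posterior averaging)**.** *In addition to Assumptions 1–3, suppose that (2) has an invariant distribution $\pi$ with a finite first moment. Suppose also that $\operatorname{Lip}(P_th)\le K'e^{-\gamma t}\operatorname{Lip}(h)$ for all $h$ and $t$, with $\gamma>0$, and that $\sup_k\mathbb E\langle\tilde\theta_k\rangle^2\le K'$. Then, for every 1-Lipschitz $h$ and every $N\ge1$,*

$$\Big|\mathbb E\Big[\frac1N\sum_{k=1}^Nh(\tilde\theta_k)\Big]-\int h\,d\pi\Big|\le C\Big(\epsilon+\frac1{N\epsilon}\Big).$$

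The proof is in Appendix B.

We describe the three main steps behind Theorem 3.

1. A one-step estimate gives only order $1/2$. However, the conditional mean of the error term is essentially the divergence of a field of size $\epsilon$. A second parabolic equation turns this into a gain of $\sqrt\epsilon$ wherever the noise is nondegenerate.
2. We cut the path into random windows, on each of which $|b|$ is nearly constant. A window has error of order $\epsilon|b|$ and lasts a time of order $|b|$. The sum of the errors therefore does not depend on how small $b$ becomes.
3. These two steps bound the error averaged over the terminal time, but at a fixed time they lose a logarithm. We remove it by restarting the chain at a random earlier time and using time homogeneity.

The use of the Kolmogorov equation follows Talay and Tubaro (1990). The first step is related to the quadrature estimates of Dareiotis and Gerencsér (2020). We also freeze the coefficients along the drift flow, a device familiar from parametrix expansions (Delarue & Menozzi, 2010).

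### 4.3. Necessity of the Assumptions

Under Assumption 1, SGLD has strong order $1/2$ for any centered gradient noise whose moment norms grow at most linearly. Its weak order is therefore at least $1/2$. Nothing more holds if Assumption 2, or the factor $\min\{1,|b|\}$ in Assumption 3, is removed.

**Theorem 4** (Sharpness)**.** *Let $\epsilon=1/N$ and let $h$ be the first coordinate. In each of the following cases there is $c>0$ such that, for all large $N$,*

$$\mathbb E[h(\tilde\theta_N)]-\mathbb E[h(\theta(1))]\ge c\sqrt\epsilon.$$

*(i) $d=2$, $m=1$, $\xi=0$, $x=e_1$, and*

$$a(y)=-\tfrac12y+\big||y|-1\big|\,e_1,\qquad b(y)=(-y_2,y_1)^\top.$$

*(ii) $d=1$, $x=0$, $a(y)=|y|$, $b=0$, and $\xi=\pm1$ with equal probability.*

The proof is in Appendix C. Adding constant coordinates extends (i) to every $d\ge2$.

## 5. Conclusion

We determined the weak order of the Euler scheme and of SGLD under Lipschitz conditions.

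- For the Euler scheme, the worst-case order is one in dimension one and one half in all higher dimensions.
- For SGLD, order one holds in every dimension if the injected noise has comparable strength in all directions and dominates the gradient noise.

Under these two conditions, first-order accuracy requires neither smooth coefficients nor a preconditioner bounded away from zero. We have not quantified the dependence of the constants on the dimension.

## A. Proof of Theorem 3

Constants $c,C>0$ may change from line to line. They depend only on the quantities listed in Theorem 3. A *grid time* is a multiple of $\epsilon$.

### A.1. Reductions

By the moment bounds and the Cauchy–Schwarz inequality, a perturbation of size $C\epsilon\langle x\rangle^2$ in $\|\cdot\|_2$ is harmless in (4). Moreover, suppose that an adapted sequence with $U_0=x$ satisfies

$$U_{k+1}=U_k+\epsilon a(U_k)+b(U_k)\Delta W_k+r_k,$$

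$$\|\mathbb E[r_k\mid\mathcal F_{t_k}]\|_2\le M\epsilon^2,\qquad\|r_k\|_2\le M\epsilon^{3/2}.$$

Orthogonality of martingale increments and the Gronwall inequality then give

$$\|U_k-\bar\theta_k\|_2\le CM\epsilon.\tag{5}$$

**Removing the gradient noise.** We use a Gaussian convolution inequality of the kind introduced for this purpose by Paulin and Whalley (2026a; 2026b). We include a short proof.

**Lemma 1.** *Let $Z$ be a standard Gaussian vector, and let $\zeta$ be centered and independent of $Z$. Then $\mathcal W_2(Z+s\zeta,Z)\le s^2\|\zeta\|_4^2$ for $s\ge0$.*

*Proof.* The density $\mu_r$ of $Z+r\zeta$ solves the continuity equation with velocity $v_r(y)=\mathbb E[\zeta\mid Z+r\zeta=y]$. Let $\zeta'$ be an independent copy of $\zeta$. Let $\phi,\phi'$ be the standard Gaussian densities centered at $r\zeta,r\zeta'$. Then $v_r\mu_r=\mathbb E[\zeta(\phi-\phi')]$. By the Cauchy–Schwarz inequality,

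$$\int|v_r|^2\mu_r\le2\,\mathbb E\Big[|\zeta|^2\int\frac{(\phi-\phi')^2}{\phi+\phi'}\Big]\le r^2\,\mathbb E\big[|\zeta|^2|\zeta-\zeta'|^2\big]\le2r^2\|\zeta\|_4^4.$$

Here the inner integral was bounded by $2\int(\sqrt\phi-\sqrt{\phi'})^2\le r^2|\zeta-\zeta'|^2/2$. The formula of Benamou and Brenier (2000) bounds $\mathcal W_2$ by $\int_0^s(\int|v_r|^2\mu_r)^{1/2}dr$. ∎

By Assumptions 2 and 3, we can write $\xi=b(y)\zeta$ with $\zeta$ centered and $|\zeta|\le|\xi|/(\sqrt\kappa\,|b(y)|)$. We take $\zeta=0$ when $b(y)=0$. At each step, couple $\Delta W_k+\epsilon\zeta$ optimally with a Gaussian increment $\Delta W_k'$, measurably in $y$ (Villani, 2009, Corollary 5.22).

Then SGLD is an Euler recursion driven by $\Delta W_k'$, with a conditionally centered remainder. By Lemma 1, its conditional root mean square is at most

$$|b(y)|\,\epsilon^{3/2}\|\zeta\|_4^2\le C\epsilon^{3/2}\langle y\rangle^2.$$

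By (5), we may assume that $\xi=0$.

**Adding noise of size $\epsilon$.** Let $a^*,b^*$ be mollifications of $a,b$ at scale $\epsilon$. For a constant $\Lambda\ge1$ chosen below, replace $a$ by $a^*$ and $b$ by the block matrix

$$b_\epsilon(y)=\big[\,b^*(y),\ \Lambda\epsilon\langle y\rangle I\,\big].$$

We may assume that $\Lambda\epsilon\le1$, since otherwise (4) follows from the moment bounds. Both (2) and its Euler scheme change by $\mathcal O(\epsilon\langle x\rangle)$.

For a unit vector $v$, we have $\sqrt\kappa\,|b|\le|b^{*\top}v|+K\epsilon$ and $\Lambda\epsilon\langle y\rangle\le|b_\epsilon^\top v|$. Hence $|b_\epsilon|\le C|b_\epsilon^\top v|$. Thus Assumptions 1 and 2 persist, with constants independent of $\Lambda$ and $\epsilon$.

Rename the new coefficients and constants as $a,b,K,\kappa$, taking $K\ge1$ so large that $|a|,|b|\le K\langle\cdot\rangle$. Define

$$\beta(y)=|b(y)|,\qquad\rho(y)=\frac{\beta(y)}{\langle y\rangle},\qquad c_0=\frac1{256K^3},\qquad\Lambda=\frac1{c_0}.$$

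Then

$$\epsilon\le c_0\rho(y),\qquad\rho(y)\le K.\tag{6}$$

By mollification, we also assume that $h$ is smooth with polynomially bounded derivatives. The same is then true of $P_th$. This smoothness only justifies differentiation and does not enter the constants.

**Freezing along the flow.** Define $Y_0=x$ and, for $t_k\le t<t_{k+1}$,

$$dY_t=a(z_t)\,dt+b(z_t)\,dW(t),\qquad\dot z_t=a(z_t),\quad z_{t_k}=Y_{t_k}.\tag{7}$$

The sequence $Y_{t_k}$ is a homogeneous Markov chain. Since $|z_t-Y_{t_k}|\le C\epsilon\langle Y_{t_k}\rangle$, estimate (5) applies to it. It therefore suffices to bound

$$e_k(x)=\mathbb E_x[h(Y_{t_k})]-P_{t_k}h(x)$$

by $C\epsilon\langle x\rangle^{q+2}$. The usual strong estimate $\mathbb E|Y_t-\theta(t)|^2\le C\epsilon t\langle x\rangle^2$ gives the preliminary bound

$$|e_k(x)|\le C\epsilon\sqrt k\,\langle x\rangle^{q+1}.\tag{8}$$

### A.2. Local Coordinates

Fix $x$ and $0<\tau\le c_0\rho(x)$. Write $\beta=\beta(x)$ and $\ell=\beta\sqrt\tau$. The choice of $c_0$ gives

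$$\ell\le\frac\beta{16K},\qquad\tau|a(x)|\le\frac\beta{16K}.\tag{9}$$

Put $X(s,y)=x+\tau s\,a(x)+\ell y$ and

$$\sigma(s,y)=\frac{b(X(s,y))}\beta,\qquad\alpha(s,y)=\frac{\sqrt\tau}\beta\big(a(X(s,y))-a(x)\big).$$

Both functions are globally $K\sqrt\tau$-Lipschitz in $y$. On $Q$ we have $|X-x|\le\beta/(4K)$, and hence

$$|\alpha|\le1,\qquad\tfrac34\le|\sigma|\le\tfrac54,\qquad\sigma\sigma^\top\succeq\tfrac\kappa2I,\qquad|\partial_s\sigma|\le1.\tag{10}$$

Thus Theorem 2 applies to $\mathcal A=\alpha\cdot\nabla+\frac12\sigma\sigma^\top:\nabla^2$, with uniform constants.

Call a pair $(u,F)$ *admissible* if, on $[0,3\tau]\times\mathbb R^d$,

$$(\partial_t+\mathcal L)u=-F,\qquad|\nabla u|+\tau|\nabla F|\le\langle\cdot\rangle^q.\tag{11}$$

We only consider pairs that are smooth in space with polynomially bounded derivatives, with $u$ continuous and piecewise $C^1$ in time.

For such a pair, let $\hat u(s,y)=u(\tau s,X(s,y))/\ell$. Then $(\partial_s+\mathcal A)\hat u=-\tau F/\ell$. Differentiating once gives

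$$(\partial_s+\mathcal A)\partial_j\hat u=-\tau(\partial_jF)(\tau s,X)-\partial_j\alpha\cdot\nabla\hat u-\tfrac12\partial_j(\sigma\sigma^\top):\nabla^2\hat u.$$

Theorem 2(ii), applied to $w=\nabla\hat u$, yields

$$\sup|\nabla\hat u|+\sup|\nabla^2\hat u|+\|\nabla^3\hat u\|_{L^p}\le C\langle x\rangle^q\quad\text{on }[0,1]\times B_{3/2}.\tag{12}$$

We can center the same argument at any $(t,y)$ with $t\le\tau$, using the duration $\min\{\tau,c_0\rho(y)\}$. This gives

$$|\nabla^2u(t,y)|\le\frac{C\langle y\rangle^q}{\beta(y)\sqrt{\min\{\tau,c_0\rho(y)\}}}.\tag{13}$$

From now on, $\tau$ is a positive grid time and $\eta=\epsilon/\tau\le1$. Define the rescaled processes by $Y_{\tau s}=X(s,\hat Y_s)$ and $z_{\tau s}=X(s,\hat z_s)$. They satisfy (7) with coefficients $\alpha,\sigma$, stepsize $\eta$, a Wiener process $\hat W$, and $\hat Y_0=0$.

The variable $S=1+\sup_{s\le1}(|\hat Y_s|+|\hat z_s|)$ has uniformly bounded moments of every order. For $0\le s\le t\le\min\{1,s+\eta\}$,

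$$\Big\|\sup_{s\le v\le t}|\hat Y_v-\hat Y_s|\Big\|_r+\|\hat z_t-\hat Y_s\|_r\le C_r\sqrt\eta.\tag{14}$$

Let $\nu$ be the first time that $|Y_t-x-ta(x)|\ge\ell$, capped at $\tau$. Let $\nu^+$ be the first grid time not smaller than $\nu$. We call $[0,\nu^+]$ a *window*. Since $|\alpha|\le1$ on $Q$, we have $\hat z_s\in B_2$ for $\tau s<\nu^+$. Hence Theorem 1 applies to $\hat Y$ throughout the window.

Finally, $\mathbb E\sup_{v\le s}|\hat Y_v|^2\le Cs$, so

$$\mathbb P(\nu\le t)\le Ct/\tau\quad(t<\tau),\qquad\mathbb E[\nu^+]\ge c\tau.\tag{15}$$

### A.3. Quadrature Estimate

**Lemma 2.** *Let $f(s,y)$ and $G(s,y)$ be measurable in $s$ and smooth in $y$. Suppose that $|\nabla f|\le1$, that $G$ vanishes outside $[0,1]\times B_{3/2}$, and that $\sup|G|+\|\nabla G\|_{L^p}\le1$. Then, for every stopping time $\omega\le\nu/\tau$ of the rescaled filtration,*

$$\Big|\mathbb E\int_0^\omega\big(f(t,\hat Y_t)-f(t,\hat z_t)\big)G(t,\hat Y_t)\,dt\Big|\le C\eta.$$

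*Proof.* We drop the hats. Let $I$ be the expectation and put $\Delta_t=f(t,Y_t)-f(t,z_t)$. Since $|\Delta_t|\le S$, any random set of times of length at most $\eta$ contributes $\mathcal O(\eta)$. Below, $t=s+\eta$, and terms with $t>1$ vanish.

*Step 1: moving the weight back in time.* Let $M(t,\cdot)$ be the Hardy–Littlewood maximal function of $|\nabla G(t,\cdot)|$. Then $\|M\|_{L^p}\le C$, and (Bojarski & Hajłasz, 1993)

$$|G(t,y)-G(t,y')|\le C|y-y'|\big(M(t,y)+M(t,y')\big).$$

Use (14), the Cauchy–Schwarz inequality, and Theorem 1 for $M^2$ and its time translate. We obtain

$$\mathbb E\int_0^1\mathbf 1_{\{t<\omega\}}|\Delta_t|\,|G(t,Y_t)-G(t,Y_s)|\,ds\le C\eta.$$

Discard the initial interval of length $\eta$ in $I$, and replace $\mathbf 1_{\{t<\omega\}}$ by $\mathbf 1_{\{s<\omega\}}$. This gives

$$I=\mathbb E\int_0^\omega\Delta_t\,G(t,Y_s)\,ds+\mathcal O(\eta).$$

*Step 2: conditioning.* Let $t'$ be the multiple of $\eta$ in $(s,t]$, and put $D_{s,r}(y)=\int_s^r\sigma(v,y)\,dW(v)$. By (14), with errors measured in $\|\cdot\|_2$,

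$$Y_t=Y_s+D_{s,t}(Y_s)+\mathcal O(\eta),\qquad z_t=Y_s+D_{s,t'}(Y_s)+\mathcal O(\eta).$$

The event $\{s<\omega\}$ is known at time $s$. Conditioning at that time yields

$$I=\mathbb E\int_0^\omega\varphi(s,Y_s)\,ds+\mathcal O(\eta),\tag{16}$$

where

$$\varphi(s,y)=G(t,y)\,\mathbb E\big[f(t,y+D_{s,t}(y))-f(t,y+D_{s,t'}(y))\big].$$

Clearly $|\varphi|\le C\sqrt\eta$.

*Step 3: divergence form.* Suppress the time argument of $f$, and let $D$ be either $D_{s,t}(y)$ or $D_{s,t'}(y)$. On $B_2$, we have $\mathbb ED=0$ and $\|D\|_2+\|\nabla D\|_2\le C\sqrt\eta$. The vector field

$$V_D(y)=\int_0^1\mathbb E\big[(f(y+\lambda D)-f(y))\,D\big]\,d\lambda$$

satisfies $|V_D|\le C\eta$. Differentiation gives

$$\begin{aligned}\operatorname{div}V_D&=\int_0^1\mathbb E[\nabla f(y+\lambda D)\cdot D]\,d\lambda-\nabla f(y)\cdot\mathbb ED+\mathcal O\big(\mathbb E[|D||\nabla D|]\big)\\&=\mathbb E[f(y+D)]-f(y)+\mathcal O(\eta).\end{aligned}$$

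Set $V=G\,(V_{D_{s,t}}-V_{D_{s,t'}})$. Then

$$\varphi=\operatorname{div}V+V_0,\qquad\sup|V|+\|V_0\|_{L^p}\le C\eta.$$

*Step 4: a second parabolic equation.* Let $v$ be the solution in Theorem 2(i) for this $\varphi$. The two bounds on $\varphi$ give

$$\sup|v|\le C\eta,\qquad\|\nabla v\|_{L^p}+\|\nabla^2v\|_{L^p}\le C\sqrt\eta.$$

Before $\omega$, the coefficients driving $Y$ differ from those of $\mathcal A$ at $Y_s$ by at most $C|Y_s-z_s|$. The Itô formula therefore shows that

$$\Big|\mathbb E\int_0^\omega\varphi(s,Y_s)\,ds\Big|\le2\sup|v|+C\,\mathbb E\int_0^\omega|Y_s-z_s|\big(|\nabla v|+|\nabla^2v|\big)(s,Y_s)\,ds.$$

By (14), the Cauchy–Schwarz inequality and Theorem 1, the last term is at most $C\sqrt\eta\cdot\sqrt\eta$. Together with (16), this proves the lemma. ∎

### A.4. Estimates on One Window

**Lemma 3.** *Let $(u,F)$ be admissible, let $t_j\in(0,\tau]$, and put $R=\min\{\nu^+,t_j\}$. Then*

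$$\Big|\mathbb E\Big[u(R,Y_R)-u(0,x)+\int_0^RF(t,Y_t)\,dt\Big]\Big|\le C\epsilon\rho(x)\langle x\rangle^{q+2}.$$

*Proof.* By the Itô formula, the expectation equals $\mathbb E\int_0^RE_t\,dt$, where

$$E_t=\big(a(z_t)-a(Y_t)\big)\cdot\nabla u(t,Y_t)+\tfrac12\big(bb^\top(z_t)-bb^\top(Y_t)\big):\nabla^2u(t,Y_t).$$

First consider the interval ending at $\min\{\nu,t_j\}$. Its contribution is $\ell$ times the corresponding integral in local coordinates. With $\sigma=\sigma(s,\hat Y_s)$ and $\delta=\sigma(s,\hat z_s)-\sigma$, the difference of the diffusion matrices is

$$\delta\sigma^\top+\sigma\delta^\top+\delta\delta^\top.$$

By (12) and (14), the last term contributes at most $C\tau\eta\langle x\rangle^q$ in local coordinates.

All other terms have the form in Lemma 2. There, $f$ is an entry of $\alpha$ or $\sigma$, with Lipschitz constant $K\sqrt\tau$. The weight $G$ is an entry of $\nabla\hat u$ or $(\nabla^2\hat u)\sigma$, multiplied by a cutoff that equals one on $B_1$. Its norm is at most $C\langle x\rangle^q$ by (12). The contribution of this interval is thus at most

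$$C\ell\sqrt\tau\,\eta\,\langle x\rangle^q=C\epsilon\beta\langle x\rangle^q.$$

The remaining interval lies in $[\nu,\nu^+]$ and has length at most $\epsilon$. On it,

$$|E_t|\le C\ell S\big(|\nabla u|+\beta S|\nabla^2u|\big)(t,Y_t).$$

Let $\Omega_0$ be the event that $|Y_t-x|\le\beta/(2K)$ throughout $[\nu,\nu^+]$. On $\Omega_0$, estimate (13) gives $|\nabla^2u|\le C\langle x\rangle^q/\ell$. Hence $|E_t|\le C\beta S^2\langle x\rangle^q$, which again contributes $C\epsilon\beta\langle x\rangle^q$.

Outside $\Omega_0$, (9) shows that $\hat Y$ moves by at least $1/(4K\sqrt\tau)$ within one step. There are at most $1/\epsilon$ steps, so (14) with $r=8$ gives

$$\mathbb P(\Omega_0^c)\le C\epsilon^{-1}(\eta\tau)^4=C\epsilon^3.$$

By (6) and (13), we always have $|\nabla^2u(t,y)|\le C\epsilon^{-3/2}\langle y\rangle^q$. Hence $|E_t|\le C\epsilon^{-3/2}\beta\langle x\rangle^{q+1}S^{q+2}$. By the Cauchy–Schwarz inequality, $\Omega_0^c$ contributes at most $C\epsilon\beta\langle x\rangle^{q+1}$. Since $\beta=\rho(x)\langle x\rangle$, the lemma follows. ∎

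We also need a version of Theorem 1 at grid times.

**Lemma 4.** *For Borel functions $\psi_j\ge0$, $1\le j\le1/\eta$,*

$$\eta\sum_j\mathbb E\big[\psi_j(Y_{t_j});\ \nu>t_j\big]\le C\Big(\eta\sum_j\ell^{-d}\int\psi_j^p\Big)^{1/p}.$$

*Proof.* Let $Z$ equal $\hat Y$ until $\nu^+/\tau$ and continue as a standard Wiener process afterwards. Put $\hat\psi_j=\psi_j(X(j\eta,\cdot))$.

Given the past at time $(j-1)\eta$, the next step of $Z$ is Gaussian with bounded, uniformly elliptic coefficients. Take $s\in[(j-c)\eta,j\eta]$ with $c$ small. The conditional covariances then satisfy

$$c\eta I\preceq\Sigma_s\preceq\Sigma_{j\eta}\preceq\tfrac32\Sigma_s,$$

and the conditional means differ by at most $\eta$. The ratio of the density at time $j\eta$ to that at time $s$ therefore has a bounded second moment under the latter. It follows that

$$\mathbb E[\hat\psi_j(Z_{j\eta})]\le C\big(\mathbb E[\hat\psi_j(Z_s)^2]\big)^{1/2}.$$

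Average over $s$, sum over $j$ using the Cauchy–Schwarz inequality, and apply Theorem 1. ∎

### A.5. Error Averaged over the Terminal Time

**Lemma 5.** *For every $x$ and every $n\ge1$ with $t_n\le T$,*

$$\frac1n\sum_{k=1}^n|e_k(x)|\le C\epsilon\langle x\rangle^{q+2}.$$

*Proof.* Put $r=t_n$ and let $s_k$ be the sign of $e_k(x)$. Define

$$F(t,\cdot)=\frac{s_k}rP_{t_k-t}h\quad(t_{k-1}\le t<t_k),\qquad u(t,\cdot)=\int_t^rP_{v-t}F(v,\cdot)\,dv,$$

and set $F=u=0$ for $t\ge r$. Then $(\partial_t+\mathcal L)u=-F$. By (3), every forward time translate of this pair is admissible up to a constant factor, provided that $\tau\le r$.

Cover $[0,r]$ by consecutive windows $[T_i,T_{i+1}]$, starting at $T_0=0$. For the $i$-th window, let $\tau_i$ be the largest grid time not exceeding $\min\{r,c_0\rho(Y_{T_i})\}$. By (6), $\tau_i$ is at least half of this minimum. Using (15), we obtain

$$\rho(Y_{T_i})\le\frac{C\tau_i}r\le\frac Cr\,\mathbb E[T_{i+1}-T_i\mid\mathcal F_{T_i}].$$

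Each window has length at least $\epsilon$, and those with $T_i<r$ have total length at most $2r$. Apply Lemma 3 conditionally on each $\mathcal F_{T_i}$ and sum. This gives

$$\begin{aligned}\Big|\mathbb E\int_0^rF(t,Y_t)\,dt-u(0,x)\Big|&\le\frac{C\epsilon}r\,\mathbb E\sum_{i:\,T_i<r}\langle Y_{T_i}\rangle^{q+2}(T_{i+1}-T_i)\\&\le C\epsilon\langle x\rangle^{q+2}.\end{aligned}\tag{17}$$

By definition, $u(0,x)=n^{-1}\sum_ks_kP_{t_k}h(x)$.

For $t\in[t_{k-1},t_k]$, start (2) at $(t,Y_t)$ with the same Wiener process. Until $t_k$, its distance from $z$ is $\mathcal O(\sqrt\epsilon\langle x\rangle)$ in $\|\cdot\|_2$. Its endpoint is therefore within $C\epsilon\langle x\rangle$ of $Y_{t_k}$ in that norm. Hence

$$\big|\mathbb E[P_{t_k-t}h(Y_t)]-\mathbb E[h(Y_{t_k})]\big|\le C\epsilon\langle x\rangle^{q+1}.$$

Substituting this into (17) proves the lemma. ∎

### A.6. Error at a Fixed Time

Call $(k,x)$ *terminal* if $k\le2$ or $t_k\le(c_0/K)\rho(x)^2$. Define

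$$\mathcal E=\sup_{t_k\le T,\ x}\frac{|e_k(x)|}{\langle x\rangle^{q+2}},$$

and let $\mathcal E_*$ be the same supremum over terminal pairs. Both are finite by (8).

Fix $(k,x)$ and put $u(t,\cdot)=P_{t_k-t}h$. By (3), the pair $(u,0)$ is admissible up to a constant factor whenever $3\tau$ does not exceed the remaining time. For any grid-valued stopping time $R\le t_k$, the Markov property and time homogeneity give

$$e_k(x)=\mathbb E[u(R,Y_R)-u(0,x)]+\mathbb E[e_{k-R/\epsilon}(Y_R)].\tag{18}$$

*Step 1: reaching a terminal pair.* Run consecutive windows until $(k-T_i/\epsilon,Y_{T_i})$ is terminal, and call that time $R$. Take $\tau_i$ to be the largest grid time not exceeding

$$\min\{(t_k-T_i)/3,\ c_0\rho(Y_{T_i})\}.$$

At a nonterminal pair, $\tau_i\ge\epsilon$ and $\rho(Y_{T_i})\le C\sqrt{t_k-T_i}$. Hence

$$\frac{\rho(Y_{T_i})}{\tau_i}\le C\Big(1+\frac{\rho(Y_{T_i})}{t_k-T_i}\Big)\le\frac C{\sqrt{t_k-T_i}}.$$

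Moreover,

$$\sum_{i:\,T_i<R}\frac{T_{i+1}-T_i}{\sqrt{t_k-T_i}}\le\int_0^{t_k}\frac{dt}{\sqrt{t_k-t}}\le2\sqrt T.$$

Summing Lemma 3 as in (17) bounds the first term of (18) by $C\epsilon\langle x\rangle^{q+2}$. The second term is at most $C\mathcal E_*\langle x\rangle^{q+2}$ in absolute value. Thus

$$\mathcal E\le C\epsilon+C\mathcal E_*.\tag{19}$$

*Step 2: averaging over the restart time.* Let $(k,x)$ be terminal, and let $\mu\in(0,1/12]$ be chosen below. Only constants written $C_\mu$ depend on $\mu$. If $k<1/\mu$, then (8) gives $|e_k(x)|\le C_\mu\epsilon\langle x\rangle^{q+2}$.

Otherwise, use a single window with $\tau=\lfloor k/3\rfloor\epsilon$. This is allowed because $\tau\le(c_0/K)\rho(x)^2\le c_0\rho(x)$. In this window the drift is no larger than the noise:

$$\tau|a(x)|\le\frac{K\sqrt\tau}{\rho(x)}\,\ell\le\ell.$$

Before $\nu$, the process therefore stays in the fixed ball $B=\{y:|y-x|\le2\ell\}$.

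Let $J=\lceil\mu k\rceil$, so that $3\mu\le J\eta\le8\mu<1$. For $1\le j\le J$, define

$$\psi_j(y)=\frac{|e_{k-j}(y)|}{\langle x\rangle^{q+2}}\mathbf 1_B(y).$$

Then $\psi_j\le C\mathcal E$. Lemma 5, applied at each starting point $y\in B$, gives $\eta\sum_{j\le J}\psi_j(y)\le C\epsilon$. By Lemma 4,

$$\frac1J\sum_{j=1}^J\mathbb E[\psi_j(Y_{t_j});\ \nu>t_j]\le C_\mu\,\mathcal E^{1-1/p}\epsilon^{1/p}.\tag{20}$$

Now apply (18) with $R=\min\{\nu^+,t_j\}$, divide by $\langle x\rangle^{q+2}$, and average over $j\le J$. The first term is at most $C\epsilon$ by Lemma 3. For the second term, we distinguish two events.

On $\{\nu>t_J\}$ we have $R=t_j$, and (20) applies. The event $\{\nu\le t_J\}$ has probability at most $C\mu$ by (15). By the Cauchy–Schwarz inequality and the moment bounds, it contributes at most $C\sqrt\mu\,\mathcal E$.

Taking the supremum over terminal pairs and using (19), we conclude that

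$$\mathcal E\le C_\mu\epsilon+C\sqrt\mu\,\mathcal E+C_\mu\,\mathcal E^{1-1/p}\epsilon^{1/p}.$$

Choose $\mu$ so that $C\sqrt\mu\le1/4$. By Young's inequality, the last term is at most $\mathcal E/4+C_\mu\epsilon$. Since $\mathcal E$ is finite, $\mathcal E\le C\epsilon$. This proves Theorem 3. ∎

## B. Proof of Corollary 2

Let $\tilde P$ be the transition operator of SGLD. Choose $0=k_0<\dots<k_n=k$ so that all gaps equal $\lceil1/\epsilon\rceil$, except possibly a shorter first gap. With $h_i=P_{t_k-t_{k_{i+1}}}h$, telescoping gives

$$\mathbb E[h(\tilde\theta_k)]-P_{t_k}h(x)=\sum_{i<n}\mathbb E\Big[\big(\tilde P^{\,k_{i+1}-k_i}-P_{t_{k_{i+1}}-t_{k_i}}\big)h_i(\tilde\theta_{k_i})\Big].$$

By Theorem 3 with $T=2$ and $q=0$, the $i$-th term is at most $C\epsilon e^{-\gamma(n-1-i)}$ in absolute value. The sum is therefore $\mathcal O(\epsilon)$, uniformly in $k$. Invariance of $\pi$ gives

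$$\Big|P_{t_k}h(x)-\int h\,d\pi\Big|\le K'e^{-\gamma t_k}\int|x-y|\,\pi(dy).$$

Averaging over $k=1,\dots,N$ proves the claim. ∎

## C. Proof of Theorem 4

**(i)** The solution is $\theta(t)=(\cos W(t),\sin W(t))$, so $\mathbb E[h(\theta(1))]=e^{-1/2}$. Put

$$\delta_k=\big||\tilde\theta_k|-1\big|,\qquad D=\epsilon\sum_{k<N}\mathbb E[\delta_k].$$

The means $m_k=\mathbb E[h(\tilde\theta_k)]$ satisfy $m_{k+1}=(1-\epsilon/2)m_k+\epsilon\,\mathbb E[\delta_k]$. Thus

$$m_N-e^{-1/2}\ge\tfrac12D-C\epsilon.\tag{21}$$

Strong convergence gives $\|\delta_k\|_4\le C\sqrt\epsilon$. Let $R_k=|\tilde\theta_k|^2-1$, so that $|R_k|\le2\delta_k+\delta_k^2$. Expanding the square in the update gives

$$R_{k+1}-R_k=(\Delta W_k^2-\epsilon)+R_k(\Delta W_k^2-\epsilon)+r_k,$$

where $\mathbb E|r_k|\le C\epsilon\,\mathbb E[\delta_k]+C\epsilon^2$. The partial sums of the middle term form a martingale with $\|\cdot\|_2$-norm at most $C\epsilon$. Consequently,

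$$\mathbb E\Big|\sum_{j<k}(\Delta W_j^2-\epsilon)\Big|\le2\,\mathbb E[\delta_k]+CD+C\epsilon.$$

The sum on the left has variance $2k\epsilon^2$ and fourth moment at most $Ck^2\epsilon^4$. By Hölder's inequality, its mean absolute value is at least $c\epsilon\sqrt k$. Multiplying by $\epsilon$ and summing over $k<N$ gives $c\sqrt\epsilon\le CD+C\epsilon$. The claim follows from (21).

**(ii)** Here $\theta(t)=0$. Let $M_k$ be the sum of the first $k$ signs. Since $a\ge0$, we have $\tilde\theta_k\ge\epsilon M_k$. Therefore

$$\mathbb E[\tilde\theta_N]=\epsilon\sum_{k<N}\mathbb E|\tilde\theta_k|\ge\epsilon^2\sum_{k<N}\mathbb E[\max\{M_k,0\}]\ge c\epsilon^2N^{3/2}=c\sqrt\epsilon.\qquad∎$$
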